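\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{sassumption}{Standing Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eob}{\hfill$\Box$}
\newenvironment{pf}{\par\emph{Proof:} }{\hfill$\blacksquare$\par\smallskip}

\title{Moment thresholds for emulation-based wireless control of nonlinear loops with a simple unit eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a nonlinear feedback loop that is asymptotically, but not exponentially, stable remains stable over a lossy wireless link. The loop uses a zero-order hold and a threshold transmission policy. Its nominal linearization has a simple eigenvalue at $1$ and all other eigenvalues inside the unit circle. The answer depends on an index $\kappa$, the supremum of the orders of the moments in which the linearized lossy loop is stable modulo its line of equilibria. If $\kappa>1$ and a certain determinant is positive, then every nominally stable $C^1$ loop with the given linearization remains locally stable. Global stability is also preserved when the nonlinearity has a small Lipschitz constant. If $0<\kappa<1/2$, the open loop is unstable and a generic nondegeneracy condition holds, then, in any dimension, some $C^1$ loop with the given linearization is nominally globally asymptotically stable and yet almost surely unbounded from almost every initial state. Scalar loops show that neither $1$ nor $1/2$ can be improved.
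\end{abstract}

\section{Introduction}

This work concerns how much packet loss, and hence how low a transmission power, a controller designed by emulation can tolerate. In emulation, the controller is built for an ideal link, and the network is then dimensioned so that stability survives. The method is attractive because it puts few restrictions on the controller. It is therefore useful to know what the link must provide when asymptotic stability is all that the controller guarantees.

For nonlinear discrete-time loops, Varma, Postoyan, Quevedo and Mor\u{a}rescu \cite{varma} consider threshold policies. The transmitter waits $n$ slots after each delivery, and afterwards succeeds in each slot with a probability $\eta$ that is set by the power. They assume a positive definite, proper Lyapunov function $V$ such that
\begin{equation}\label{eq:two}
V(f_S(\chi))\le a_SV(\chi),\qquad V(f_U(\chi))\le a_UV(\chi),
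\end{equation}
where $a_S<1$, and $f_S$ and $f_U$ are the closed-loop maps with and without a delivery. Their criterion for stochastic stability reads
\begin{equation}\label{eq:log}
\eta\ln(a_Sa_U^n)+(1-\eta)\ln a_U<0 .
\end{equation}
As they point out, the first inequality in \eqref{eq:two} can be arranged by modifying $V$. The two inequalities together are a real restriction, however, and for zero-order holds they are verified in \cite{varma} for exponentially stable loops only. Other results on random losses also rely on linear growth or gain bounds \cite{quevedo,tabbara}, including the later multi-link power design of \cite{maass}. The limitations derived in \cite{vaidya} concern mean-square exponential stabilization. Without such bounds, emulation over deterministic networks gives semiglobal practical stability \cite{nesic}.

In this work, we treat the first case beyond exponential stability, in which the nominal linearization has a simple eigenvalue at $1$ and its other eigenvalues are inside the unit circle. A function satisfying \eqref{eq:two} then need not exist. We keep the zero-order hold and the policies of \cite{varma}, and attach to the linearization and the policy a moment index $\kappa$. For a scalar plant with pole $a>1$, it is defined by $(1-\eta)a^\kappa=1$. Mean-square analysis corresponds to $\kappa>2$, and logarithmic criteria such as \eqref{eq:log} correspond to $\kappa>0$.

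Our contributions are as follows.
\begin{itemize}
\item If $\kappa>1$, nominal asymptotic stability of a $C^1$ loop is preserved, however slow the nominal convergence is. This requires a sign condition, which always holds when $n=0$. The result is local in general, and global for nonlinearities with a small Lipschitz constant (Theorem~\ref{th:suff}).
\item If $0<\kappa<1/2$, the open loop is unstable and the linearization is nondegenerate, we construct a nominally globally asymptotically stable $C^1$ loop with that linearization whose solutions are almost surely unbounded from almost every initial state (Theorem~\ref{th:nec}). This holds in every dimension, and nondegeneracy is generic.
\item For scalar loops with $a>1$ and $\kappa<1$, we give a criterion that is exact apart from a boundary case. It shows that both constants are optimal (Theorem~\ref{th:scalar}). Consequently, \eqref{eq:log} extends to these loops in an arithmetic-mean form, under the sign condition, and no lower power mean suffices (Proposition~\ref{pr:cert}).
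\end{itemize}

The mechanism has precedents outside control. Random linear recursions have power-law tails \cite{kesten}. Such tails make the Lyapunov exponent of certain nearly triangular positive $2\times2$ matrices singular in the perturbation, as predicted in \cite{dh} and proved in \cite{ggg}. Changes of behaviour at tail index $1/2$, caused by a factor $\cot\pi\kappa$, occur for heavy-tailed random walks \cite{mpw} and for disordered one-dimensional chains \cite{hc}. Our matrices have arbitrary size and signs, and a discrete law, so we do not attempt an asymptotic expansion. We use instead an inequality for polynomials in the spirit of Wiman's theorem on entire functions of order below $1/2$ \cite[Ch.~3]{boas}, together with Le Page's projective contraction argument \cite{lepage}. To our knowledge, the resulting thresholds for networked loops are new.

Section~\ref{sec:prob} states the problem. Sections~\ref{sec:suff} and~\ref{sec:nec} prove the sufficient condition and the lower bound, and Section~\ref{sec:scalar} proves their sharpness. Section~\ref{sec:cond} explains how to check the hypotheses. Examples and conclusions are in Sections~\ref{sec:ex} and~\ref{sec:concl}.

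\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The product of the two largest singular values of $T$ is $\|\wedge^2T\|$. A matrix is Schur if its eigenvalues lie in the open unit disc. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The letters $C,c$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, may depend on the linearization, the policy and fixed auxiliary choices. Unless stated otherwise, they do not depend on the state, the time, the nonlinearity, or the parameters $\theta$ and $\delta$ below.

\section{Problem statement}\label{sec:prob}

\subsection{Plant and controller model}

As in \cite{varma}, a plant $x_p^+=f_p(x_p,u)$, $y=g_p(x_p)$ is connected to a controller $x_c^+=f_c(x_c,y)$, $u=g_c(x_c,y)$. The output is delivered at times $0=t_0<t_1<\cdots$ and is held in between. With $x:=(x_p,x_c)\in\Rl^d$, the loop has the form
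\begin{equation}\label{eq:sys}
x(t+1)=F(x(t),\hat x(t)),
\end{equation}
where $\hat x(t):=x(t_m)$ for $t_m\le t<t_{m+1}$. Conversely, every system \eqref{eq:sys} arises in this way, with $f_p=F$, $y=x_p$ and $u=y$. We write $X_m:=x(t_m)$. The \emph{nominal loop} is $x^+=F(x,x)$, and its increment is
\[
R(x):=F(x,x)-x .
\]
We study loops close to a fixed linear map $Ax+B\hat x$, and denote by $\rho$ the spectral radius of the open-loop matrix $A$.

\begin{sassumption}
The matrix $A+B$ has an algebraically simple eigenvalue at $1$. Its other eigenvalues lie in the open unit disc. \eob
\end{sassumption}

Put $L:=A+B-I$, and choose $v,\ell\in\Rl^d$ with $Lv=0$, $\ell^\top L=0$ and $\ell^\top v=1$. The range of $L$ is $W:=\ker\ell^\top$.

For $\theta>0$, let $\mathcal C_\theta$ be the set of maps $F(x,\hat x)=Ax+B\hat x+\Delta(x,\hat x)$ such that $\Delta(0,0)=0$,
\begin{equation}\label{eq:lip}
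|\Delta(x,\hat x)-\Delta(x',\hat x')|\le\theta(|x-x'|+|\hat x-\hat x'|)
\end{equation}
everywhere, and the origin of the nominal loop is globally asymptotically stable.

\subsection{Threshold policies}

The channel gains $h(t)$ are i.i.d., and a packet sent with power $P$ arrives with probability $\psi(Ph(t))$, where $\psi$ is increasing. After a delivery, the transmitter is silent for $n\ge0$ slots. From then until the next delivery, it transmits with power $\mathcal P(h(t))\le P_{\max}$ whenever $h(t)\ge\bar h$. This covers the constant power and channel inversion policies of \cite{varma}. Let
\[
\eta:=\Ex\big[\psi(h\mathcal P(h))\mathbf 1_{h\ge\bar h}\big],
\]
which we assume to lie in $(0,1)$. The gaps $K_m:=t_m-t_{m-1}$ are independent copies of a variable $K$ with
\[
p_k:=\Pr(K=k)=\eta(1-\eta)^{k-n-1},\qquad k>n .
\]
Thus the policy affects the loop only through $(n,\eta)$. We call the interval between two deliveries a \emph{cycle}.

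\subsection{Objectives}

\begin{definition}\label{def:stab}
System \eqref{eq:sys} is \emph{almost surely stable} if there are $C,q>0$ such that, for every $x(0)$, we have $x(t)\to0$ almost surely and
\[
\Pr\big(\sup\nolimits_t|x(t)|\ge r\big)\le C(|x(0)|/r)^q\quad\text{for all }r>0 .
\]
It is \emph{stochastically stable} if there is $\alpha\in\mathcal K_\infty$ such that $\sum_t\Ex\,\alpha(|x(t+1)|+|\hat x(t)|)<\infty$ for every $x(0)$. \eob
\end{definition}

The second notion is that of \cite[Def.~1]{varma}, written with the held state in place of the held output. Both notions require almost sure convergence.

\begin{definition}
The policy $(n,\eta)$ is \emph{safe} at $(A,B)$ if there is $\theta>0$ such that \eqref{eq:sys} is almost surely stable for every $F\in\mathcal C_\theta$. \eob
\end{definition}

Our objective is to find which policies are safe.

\section{Stochastic stability}\label{sec:suff}

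\subsection{The moment index}

Let $S_k:=I+A+\dots+A^{k-1}$, and define
\[
\Phi_k:=I+S_kL,\qquad M_k:=I+LS_k .
\]
In the linear loop, a cycle of length $k$ multiplies the state by $\Phi_k$. We have
\begin{equation}\label{eq:ident}
\Phi_kv=v,\qquad \ell^\top M_k=\ell^\top,\qquad L\Phi_k=M_kL .
\end{equation}
Hence $M_k$ restricts to a map $N_k$ on $W$, which describes the linear loop modulo its line of equilibria $\Rl v$. Put $\Pi_m:=N_{K_m}\cdots N_{K_1}$.

\begin{definition}
The \emph{moment index} $\kappa\in[0,\infty]$ is the supremum of the numbers $q>0$ such that
\begin{equation}\label{eq:Mq}
(1-\eta)\rho^q<1\quad\text{and}\quad\lim_{m\to\infty}\Ex\|\Pi_m\|^q=0 ,
\end{equation}
with $\kappa:=0$ if there is no such $q$. \eob
\end{definition}

By Jensen's inequality, \eqref{eq:Mq} holds for all $q\in(0,\kappa)$. For these $q$, we have $\Ex\|S_K\|^q<\infty$, and $\Ex\|\Pi_m\|^q$ decays geometrically by submultiplicativity. When $d=1$, the second condition is void. When $\kappa>1$, we set $\bar S:=\Ex S_K$.

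\subsection{What nominal stability provides}

Nominal stability gives no rate of convergence. We only use it to determine a sign. Fix $\tilde\ell$ with $\tilde\ell^\top v=1$, and define
\begin{equation}\label{eq:coord}
s:=\tilde\ell^\top x,\quad \sigma:=\ell^\top R(x),\quad w:=R(x)-\sigma v\in W .
\end{equation}

\begin{lemma}\label{le:sign}
For small $\theta$, every $F\in\mathcal C_\theta$ and every $x$, we have $c|x|\le|s|+|w|\le C|x|$, $|\sigma|\le C\theta|x|$, and
\begin{equation}\label{eq:sign}
s\sigma\le-|s||\sigma|+C\theta|s||w| .
\end{equation}
\eob
\end{lemma}

\begin{pf}
Since $R(x)=Lx+\Delta(x,x)$ and $\ell^\top L=0$, the function $\sigma$ is $C\theta$-Lipschitz. The map $x\mapsto(s,w)$ is a $C\theta$-Lipschitz perturbation of the isomorphism $x\mapsto(\tilde\ell^\top x,Lx)$ onto $\Rl\times W$. It is therefore a bi-Lipschitz bijection. This gives the first two claims.

Let $x'$ be the point with coordinates $(s,0)$, and let $\sigma':=\ell^\top R(x')$. Then $|\sigma-\sigma'|\le C\theta|w|$, so it suffices to prove $s\sigma'\le0$. Suppose that $s>0$ and $\sigma'>0$; the other case is symmetric. As $x'=sv+O(\theta s)$, we have $\ell^\top x'>0$. Along nominal solutions,
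\[
R(x^+)=(A+B)R(x)+O(\theta|R(x)|).
\]
Take a norm $|\cdot|_0$ on $W$ in which $A+B$ is a contraction. For small $\theta$, the inequality $|w|_0\le\sigma$ is then preserved by the nominal loop. It holds at $x'$. Since $\sigma$ is the increment of $\ell^\top x$, this quantity never decreases along the nominal solution from $x'$. That solution cannot converge to $0$, a contradiction.
\end{pf}

\subsection{Main stability result}

\begin{theorem}\label{th:suff}
Suppose that $\kappa>1$ and $\det\bar S>0$.
\begin{itemize}
\item[(i)] The policy is safe at $(A,B)$. Moreover, for small $\theta$, system \eqref{eq:sys} is stochastically stable for every $F\in\mathcal C_\theta$ with $\inf_{|x|\ge1}|R(x)|>0$.
\item[(ii)] Let $F$ be any $C^1$ map with $F(0,0)=0$ and Jacobian $(A,B)$ at the origin, whose nominal loop is locally asymptotically stable. Then, for each $r>0$, the probability that $\sup_t|x(t)|<r$ and $x(t)\to0$ tends to $1$ as $x(0)\to0$. \eob
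\end{itemize}
\end{theorem}

\begin{pf}
Fix $q\in(1,\min\{2,\kappa\})$.

\emph{Step 1: choice of $\tilde\ell$.} The map $\bar N:=\Ex N_K$ is Schur, because $\bar N^m=\Ex\Pi_m\to0$. By \eqref{eq:ident}, $1$ is a simple eigenvalue of $I+\bar SL$, whose other eigenvalues are those of $\bar N$. Let $\tilde\ell$ be its left eigenvector with $\tilde\ell^\top v=1$. Then $\tilde\ell^\top\bar SL=0$, so $\tilde\ell^\top\bar S=\bar c\,\ell^\top$ for some $\bar c\in\Rl$. The adjugate of $-\bar SL$ is $\det(I-\bar N)v\tilde\ell^\top$. Computing $\det(-\bar SL+\bar Sv\ell^\top)$ as a rank-one update and as a product gives
\[
\bar c\,\det(I-\bar N)=\det\bar S\,\det\big(I-(A+B)|_W\big).
\]
Since $\det(I-T)>0$ for every real Schur matrix $T$, we obtain $\bar c>0$. We use this $\tilde\ell$ in \eqref{eq:coord}.

\emph{Step 2: one cycle.} Let a cycle start at $x$, and let $x+e_j$ be the state $j$ slots later. Then $e_0=0$ and
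\begin{equation}\label{eq:e}
|e_{j+1}-Ae_j-R(x)|\le\theta|e_j| .
\end{equation}
Choose $\varrho>\max\{1,\rho\}$ with $(1-\eta)\varrho^q<1$, so that $\Ex\varrho^{qK}<\infty$. Working in a norm in which $A$ has norm less than $\varrho$, we obtain for small $\theta$
\begin{equation}\label{eq:cycle}
\begin{aligned}
|e_j|&\le C\varrho^j|R(x)|,\\
|e_j-S_jR(x)|&\le C\theta\varrho^j|R(x)| .
\end{aligned}
\end{equation}
Let a superscript $+$ now denote values at the end of the cycle. It follows that
\begin{align*}
\Ex[s^+-s]&=\bar c\,\sigma+O(\theta|R(x)|),\\
\Ex|s^+-s|^q&\le C|R(x)|^q,\\
w^+&=N_Kw+\sigma LS_Kv+O(\theta\varrho^K|R(x)|).
\end{align*}
Define a norm on $W$ by $|w|_*^q:=\sum_{m\ge0}\Ex|\Pi_mw|^q$, and put $z:=|w|_*$. This norm satisfies $\Ex|N_Kw|_*^q=|w|_*^q-|w|^q$. By Minkowski's inequality, there is $\lambda\in(0,1)$ such that, for small $\theta$,
\begin{equation}\label{eq:z}
\big(\Ex(z^+)^q\big)^{1/q}\le\lambda z+C|\sigma| .
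\end{equation}

\emph{Step 3: a Lyapunov function.} Let $G:=|\sigma|^q+z^q$. For $1<q\le2$ and real $e$, we have
\[
|s+e|^q\le|s|^q+q|s|^{q-1}\operatorname{sgn}(s)e+C|e|^q .
\]
Together with \eqref{eq:sign}, this gives
\[
\Ex|s^+|^q-|s|^q\le|s|^{q-1}\big(C\theta(|\sigma|+z)-\bar c|\sigma|\big)+CG .
\]
Next, use $|s^+|^{q-1}\le|s|^{q-1}+|s^+-s|^{q-1}$, H\"older's inequality and \eqref{eq:z} to obtain
\[
\Ex[|s^+|^{q-1}z^+]\le|s|^{q-1}(\lambda z+C|\sigma|)+CG .
\]
Finally, \eqref{eq:z} and convexity give
\[
\Ex(z^+)^q\le\lambda z^q+C|\sigma|^q .
\]
Take one constant $C$ for the last three displays. Set $c_1:=\min\{1,\bar c/(2C)\}$, $c_2:=(2C+1)/(1-\lambda)$, and
\[
U(x):=|s|^q+c_1|s|^{q-1}z+c_2z^q .
\]
By Lemma~\ref{le:sign}, $U(x)$ is comparable to $|x|^q$. For small $\theta$, adding the three estimates with these weights yields
\[
\Ex U(x^+)-U(x)\le-c|s|^{q-1}(|\sigma|+z)-z^q+C|\sigma|^q .
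\]
Recall that $|\sigma|\le C\theta(|s|+z)$. Thus the last term is at most $C\theta^{q-1}|s|^{q-1}|\sigma|$ if $z\le|s|$, and at most $C\theta^qz^q$ otherwise. In both cases, for small $\theta$,
\begin{equation}\label{eq:drift}
\Ex U(x^+)-U(x)\le-c|x|^{q-1}|R(x)| .
\end{equation}

\emph{Step 4: proof of (i).} By \eqref{eq:drift}, $U(X_m)$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:sum}
\sum_m\Ex\big[|X_m|^{q-1}|R(X_m)|\big]\le C|x(0)|^q .
\end{equation}
The function $R$ is continuous and vanishes only at $0$, so the almost sure limit of $U(X_m)$ is $0$. Within a cycle, \eqref{eq:cycle} and $|R(x)|\le C|x|$ give
\begin{equation}\label{eq:inter}
\Ex\sum_{j=1}^K|e_j|^q\le C|x|^{q-1}|R(x)| .
\end{equation}
Almost sure stability follows from \eqref{eq:sum}, \eqref{eq:inter} and the maximal inequality for supermartingales.

If $\inf_{|x|\ge1}|R(x)|>0$, choose $\alpha\in\mathcal K_\infty$ with
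\[
\alpha(2r)\le\min\Big\{r^q,\ \inf_{|x|\ge r}|x|^{q-1}|R(x)|\Big\}.
\]
This is possible because the right side is positive for $r>0$, nondecreasing and unbounded. Since $\alpha(|x+e_j|+|x|)\le\alpha(4|x|)+\alpha(2|e_j|)$, stochastic stability holds with the function $\alpha(\cdot/2)$, by \eqref{eq:sum} and \eqref{eq:inter}.

\emph{Step 5: proof of (ii).} The remainder $\Delta$ satisfies \eqref{eq:lip} when its arguments lie in a small ball. Compose each argument with the projection onto this ball. Then \eqref{eq:lip} holds everywhere, and the loop is unchanged near $0$. The proof of Lemma~\ref{le:sign} at $x$ uses nominal convergence only from a point $x'$ with $|x'|\le C|x|$. Hence \eqref{eq:drift} holds on a smaller closed ball containing no nonzero equilibrium. Apply Step 4 to the process stopped when $X_m$ leaves this ball. For small $r$, with probability at least $1-C(|x(0)|/r)^q$, the solution stays in $\{|x|<r\}$, is never stopped, and converges to $0$.
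\end{pf}

\section{A lower bound on the moment index}\label{sec:nec}

We now show that a positive index is not enough. Throughout this section we make the following assumption. Its items (ii) and (iii) are generic, see Proposition~\ref{pr:gen}.

\begin{assumption}\label{as:gen}
The following holds.
\begin{itemize}
\item[(i)] $\rho>1$.
\item[(ii)] $A$ is invertible, $(A,v)$ is controllable and $(A,\ell^\top)$ is observable.
\item[(iii)] For some $C$, $|\det\Phi_k|\ge e^{-Ck^2}$ for all $k>n$. \eob
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:nec}
Suppose that Assumption~\ref{as:gen} holds and $0<\kappa<1/2$. For every $\theta>0$, there is a $C^1$ map $\varphi$ with values in the range of $B$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that
\[
F(x,\hat x)=Ax+B\hat x+\varphi(\hat x)
\]
belongs to $\mathcal C_\theta$ and $\sup_t|x(t)|=\infty$ almost surely, for Lebesgue-almost every $x(0)$. In particular, the policy is not safe. \eob
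\end{theorem}

For a linear plant under static state feedback, $\varphi$ modifies only the controller. The theorem also limits the power. Under Assumption~\ref{as:gen}, a safe policy with $\kappa>0$ must satisfy
\begin{equation}\label{eq:power}
\Ex\,\psi(hP_{\max})\ge\eta\ge1-\rho^{-1/2},
\end{equation}
whatever its waiting time, channel threshold and power law.

We first find almost surely unstable linear loops whose nominal slow pole approaches $1$ from below. We then combine them into one nonlinear loop.

\subsection{Preliminary lemmas}

By Assumption~\ref{as:gen}(i)--(ii), $\ell^\top A\ne\ell^\top$, that is, $\ell^\top B\neq0$. Fix $b$ in the range of $B$ with $\ell^\top b=1$. Replacing $B$ by $B-\delta b\ell^\top$ moves the nominal eigenvalue $1$ to $1-\delta$ and leaves the others unchanged. Define
\begin{align*}
\Phi_k(\delta)&:=I+S_k(L-\delta b\ell^\top),\\
Q_m(\delta)&:=\Phi_{K_m}(\delta)\cdots\Phi_{K_1}(\delta).
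\end{align*}
We have $\det\Phi_k(\delta)=(1-\zeta_k\delta)\det\Phi_k$, where $\zeta_k:=\ell^\top\Phi_k^{-1}S_kb$. By Assumption~\ref{as:gen}(iii), $|\zeta_k|\le e^{C_1k^2}$ for some $C_1\ge1$. Call $\delta\ge0$ \emph{bad} if $|1-\zeta_k\delta|<e^{-C_1k^2}$ for some $k>n$, and \emph{good} otherwise. Then $0$ is good, and
\begin{equation}\label{eq:bad}
\int_{\text{bad}}\delta^{-3/2}\,d\delta\le C\sum_k|\zeta_k|^{1/2}e^{-C_1k^2}<\infty .
\end{equation}
For good $\delta\le1$ and $k>n$,
\begin{equation}\label{eq:inv}
\|\Phi_k(\delta)^{\pm1}\|\le e^{Ck^2}.
\end{equation}
For such $\delta$, the Furstenberg--Kesten theorem \cite{fkes} says that $m^{-1}\ln\|Q_m(\delta)\|$ converges, almost surely and in mean, to a constant $\gamma(\delta)$.

A \emph{word} $\omega=(k_1,\dots,k_i)$ is a finite, possibly empty, list of integers larger than $n$. We put $M_\omega:=M_{k_i}\cdots M_{k_1}$. Let $\xi\in\mathbb C^d$ be a left eigenvector of $A$ for an eigenvalue of modulus $\rho$. Since $\rho>1$,
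\begin{equation}\label{eq:burst}
|S_kZ|\ge c\rho^k|\xi^\top Z|\quad\text{for all }Z\in\Rl^d,\ k\ge1 .
\end{equation}

\begin{lemma}\label{le:words}
The only subspaces invariant under all $\Phi_k$, $k>n$, are $\{0\}$, $\Rl v$ and $\Rl^d$. Moreover, there is a finite set $\Omega$ of words such that, for all $Z\in\Rl^d$ and all linear maps $T$ from $\Rl^d$ to a Euclidean space,
\begin{align}
\max_{\omega\in\Omega}|TM_\omega Z|&\ge c\,\|T|_W\|\,|Z|,\label{eq:w1}\\
\max_{\omega\in\Omega}|\xi^\top M_\omega Z|&\ge c|Z| .\label{eq:w2}
\end{align}
\eob
\end{lemma}
\begin{pf}See Appendix~\ref{ap:words}.\end{pf}

The point of the next lemma is that its constant does not depend on $\delta$.

\begin{lemma}\label{le:unif}
Let $\kappa>0$. There is $\delta_0\in(0,1)$ such that, for all good $\delta\le\delta_0$ and all unit vectors $x$,
\begin{equation}\label{eq:unif}
\Ex\sup_m\ln\frac{\|Q_m(\delta)\|}{|Q_m(\delta)x|}\le C .
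\end{equation}
Consequently, $m^{-1}\ln|Q_m(\delta)x|\to\gamma(\delta)$ almost surely, and
\begin{equation}\label{eq:super}
\Ex\ln\|Q_m(\delta)\|\le m\gamma(\delta)+C\quad\text{for all }m .
\end{equation}
\eob
\end{lemma}
\begin{pf}See Appendix~\ref{ap:unif}.\end{pf}

The exponent $1/2$ comes from the following elementary inequality. For $r>0$, let $\mu_r$ be the law of $r\tau^2$, where $\tau$ is a standard Cauchy variable. Its density on $(0,\infty)$ satisfies
\begin{equation}\label{eq:dens}
\frac{\sqrt r}{\pi\sqrt\delta\,(\delta+r)}\le\sqrt r\,\delta^{-3/2}.
\end{equation}

\begin{lemma}\label{le:poly}
Every polynomial $p$ with $p(0)=1$ satisfies
\[
\ln(1+r|p'(0)|)\le\int_0^\infty\ln|p(\delta)|\,\mu_r(d\delta).
\]
\eob
\end{lemma}

\begin{pf}
Write $p(\delta)=\prod_j(1+z_j^2\delta/r)$ with $\operatorname{Re}z_j\ge0$. The function $\tau\mapsto1-\mathrm{i}z_j\tau$ has no zero in the open upper half-plane. Poisson's formula and the symmetry of $\tau$ give $\Ex\ln|1\pm\mathrm{i}z_j\tau|=\ln|1+z_j|$. Hence the integral equals
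\[
\sum_j\ln|1+z_j|^2\ge\sum_j\ln(1+|z_j|^2)\ge\ln\Big(1+\sum_j|z_j|^2\Big).
\]
It remains to note that $rp'(0)=\sum_jz_j^2$.
\end{pf}

\subsection{Linear loops with a slow pole}

\begin{proposition}\label{pr:lin}
If $0<\kappa<1/2$, there are arbitrarily small good $\delta>0$ with $\gamma(\delta)>0$. \eob
\end{proposition}

\begin{pf}
Suppose not. After decreasing $\delta_0$, we have $\gamma(\delta)\le0$ for all good $\delta\in(0,\delta_0]$. We deduce that $\kappa\ge1/2$.

\emph{Step 1: the sensitivity to $\delta$ grows at most quadratically.} Let $Y_m:=-Q_m'(0)v$ and $Z_m:=LY_m+b$. Then $Y_0=0$, $\ell^\top Z_m=1$, and
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_m&=\Phi_{K_m}Y_{m-1}+S_{K_m}b=Y_{m-1}+S_{K_m}Z_{m-1},\\
Z_m&=M_{K_m}Z_{m-1}.
\end{aligned}
\end{equation}
For $g^\top v=1$, apply Lemma~\ref{le:poly} to $p(\delta)=g^\top Q_m(\delta)v$ with $r=m^{-2}$, and take expectations. This gives
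\[
\Ex\ln\Big(1+\frac{|g^\top Y_m|}{m^2}\Big)\le C+\int\Ex\ln\|Q_m(\delta)\|\,\mu_r(d\delta).
\]
For every $\delta>0$, we have $\Ex\ln^+\|Q_m(\delta)\|\le m(C+\ln(1+\delta))$, which also justifies the exchange of integrals. By \eqref{eq:bad} and \eqref{eq:dens}, the bad values of $\delta$ and the values $\delta>\delta_0$ contribute at most $Cm\sqrt r=C$. The remaining values contribute at most $C$, by \eqref{eq:super}. Letting $g$ range over a basis, we find $\sup_m\Ex\ln(1+|Y_m|/m^2)<\infty$. Thus, for some $C_2$,
\begin{equation}\label{eq:tight}
\Pr(|Y_m|>C_2m^2)\le1/4\quad\text{for all }m .
\end{equation}

\emph{Step 2: a maximal inequality.} For $j\le m$, we have $Y_m=\tilde QY_j+\tilde Y$. Here $(\tilde Q,\tilde Y)$ is independent of $K_1,\dots,K_j$ and has the law of $(Q_{m-j}(0),Y_{m-j})$. Since $\|\tilde Q\|\ge1$, estimate \eqref{eq:unif} at $\delta=0$ gives $c_3>0$ such that $|\tilde QY_j|\ge c_3|Y_j|$ with conditional probability at least $3/4$. Also $|\tilde Y|\le C_2m^2$ with probability at least $3/4$.

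Put $C_3:=2C_2/c_3$, and condition on the first $j\le m$ with $|Y_j|>C_3m^2$. With conditional probability at least $1/2$, we then have $|Y_m|>C_2m^2$. By \eqref{eq:tight},
\begin{equation}\label{eq:max}
\Pr\Big(\max_{j\le m}|Y_j|\le C_3m^2\Big)\ge1/2\quad\text{for all }m\ge1 .
\end{equation}

\emph{Step 3: tails.} Let $m_0$ bound the lengths of the words in $\Omega$. For $i,m\ge1$ and a large constant $C_4$, put $\pi_{i,m}:=\Pr(\|\Pi_i\|\ge C_4m^2)$. Consider a block of $m_0+i$ cycles, and condition on the value $Z$ of $(Z_j)$ at its start. Note that $|Z|\ge1/|\ell|$.

For each word $\omega'$ of length $i$ with $\|M_{\omega'}|_W\|\ge C_4m^2$, inequality \eqref{eq:w1} gives $\omega\in\Omega$ with $|M_{\omega'}M_\omega Z|\ge cC_4m^2$. Some single $\omega$ serves a set of such words $\omega'$ of probability at least $\pi_{i,m}/|\Omega|$. Hence, with conditional probability at least $c\pi_{i,m}$, the block contains an index $j$ with $|Z_j|\ge cC_4m^2$. For large $C_4$, this forces $|Y_j|>C_3m^2$. Therefore \eqref{eq:max} gives
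\[
(1-c\pi_{i,m})^{\lfloor m/(m_0+i)\rfloor}\ge1/2 ,
\]
and so
\begin{equation}\label{eq:tail}
\Pr(\|\Pi_i\|\ge C_4m^2)\le Ci/m\quad\text{for all }i,m\ge1 .
\end{equation}
Repeat the argument with blocks of $m_0+1$ cycles, using a word from \eqref{eq:w2} followed by one cycle with $\rho^K\ge C_4m^2$. By \eqref{eq:burst} and \eqref{eq:Y}, that cycle changes $Y_j$ by more than $2C_3m^2$ if $C_4$ is large. We obtain $\Pr(\rho^K\ge C_4m^2)\le C/m$, and hence $(1-\eta)\rho^{1/2}\le1$.

Finally, let $q<1/2$, and choose $0<q_0<\min\{q,\kappa\}$ and $q_1\in(q,1/2)$. By \eqref{eq:tail}, $\Ex\|\Pi_i\|^{q_1}\le Ci$, while $\Ex\|\Pi_i\|^{q_0}$ decays geometrically. H\"older's inequality gives $\Ex\|\Pi_i\|^q\to0$. Thus \eqref{eq:Mq} holds for every $q<1/2$, which contradicts $\kappa<1/2$.
\end{pf}

\subsection{Construction of the nonlinear loop}

Theorem~\ref{th:nec} follows from Proposition~\ref{pr:lin}, Lemma~\ref{le:unif} and the next result.

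\begin{proposition}\label{pr:glue}
Suppose that there are positive numbers $\delta_j\downarrow0$ such that $\Phi_k(\delta_j)$ is invertible for all $k>n$, and $|Q_m(\delta_j)x|\to\infty$ almost surely for every $x\ne0$. Then the conclusion of Theorem~\ref{th:nec} holds. \eob
\end{proposition}

\begin{pf}
We may take $\delta_1$ as small as we wish. We use
\[
\varphi(x):=-\beta(|x|)\,b\ell^\top x ,
\]
where the nondecreasing function $\beta$ equals $\delta_1,\delta_2,\dots$ on successive intervals approaching $0$. Consecutive intervals are separated by a transition $[r'/e,r']$. On a transition, $\beta(r)$ is the cubic polynomial in $\ln r$ that joins the two values with zero slopes.

On the $j$th interval and the transition below it, $\|D\varphi\|\le C\delta_j$. Thus $\varphi$ is $C^1$, $D\varphi(0)=0$, and $\varphi$ is $C\delta_1$-Lipschitz. In the nominal loop, $\ell^\top x^+=(1-\beta(|x|))\ell^\top x$. Since $\beta$ is positive and nondecreasing on $(0,\infty)$, $|\ell^\top x|$ decreases to $0$. The $W$-component of $x$ obeys a Schur linear system with input $O(|\ell^\top x|)$. Hence $F\in\mathcal C_\theta$, wherever the transitions are placed.

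\emph{Finitely many transitions.} Consider first a function $\beta_j$ of this form with $j-1$ transitions, equal to $\delta_j$ on $[0,r_j]$. Let $X_0$ be a standard Gaussian vector independent of the gaps. We claim that, almost surely, $X_m\neq0$ for all $m$ and $\sup_m|X_m|=\infty$.

A cycle of length $k$ acts by the $C^1$ map
\[
x\mapsto x+S_kR(x)=\Phi_k(\beta_j(|x|))x .
\]
Its Jacobian determinant is nonzero where $\beta_j$ is constant. On each transition shell, the determinant is real analytic and is nonzero at the boundary. It therefore vanishes only on a null set, so preimages of null sets are null. This proves $X_m\ne0$.

In the ball of radius $r_j$, the cycles act by $\Phi_k(\delta_j)$. The hypothesis therefore implies that $|X_m|>r_j$ infinitely often. Outside this ball, $|R(x)|$ is bounded below, because $L-\delta b\ell^\top$ is invertible for $\delta\in[\delta_j,\delta_1]$. A cycle of length $k$ changes $R(x)$ into
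\[
M_kR(x)+O(\delta_1\|S_k\||R(x)|).
\]
Since $\Omega$ is finite and $\delta_1$ is small, \eqref{eq:w2} gives a word in $\Omega$ that leads from $x$ to a point $x'$ with $|\xi^\top R(x')|\ge c|R(x)|$. By \eqref{eq:burst}, one sufficiently long further cycle takes the state beyond any prescribed radius. For a fixed radius, the probability of this is bounded below uniformly over $|x|>r_j$. The claim follows from the conditional Borel--Cantelli lemma.

\emph{Placing the transitions.} Start with $\beta_1\equiv\delta_1$ and $r_1=1$. By the claim, there is $r_j'\in(0,r_j]$ such that, under $\beta_j$ and with probability at least $1-1/j$, the sequence $|X_m|$ exceeds $j$ before it enters $[0,r_j']$. Obtain $\beta_{j+1}$ by placing the next transition on $[r_j'/e,r_j']$, and put $r_{j+1}:=r_j'/e$.

The limit $\beta$ agrees with $\beta_j$ on $[r_j',\infty)$. Under $\beta$, we thus have $\Pr(\sup_m|X_m|>j)\ge1-1/j$ for every $j$. Hence $\sup_m|X_m|=\infty$ almost surely, and Fubini's theorem completes the proof.
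\end{pf}

\section{Scalar loops and sharpness}\label{sec:scalar}

Let $d=1$, $A=a>1$, $B=1-a$ and $v=\ell=b=1$. Then $L=0$, Assumption~\ref{as:gen} holds, and $1-\eta=a^{-\kappa}$. If $\kappa>1$, then $\bar S>0$ and Theorem~\ref{th:suff} applies. For $\kappa<1$ and $u>0$, define
\[
H(u):=\sum_{i\in\mathbb Z}a^{-\kappa i}\ln|1-a^iu|\in[-\infty,\infty).
\]

\begin{theorem}\label{th:scalar}
Consider the scalar loop above, with $\kappa\in(0,1)$ and any $n\ge0$.
\begin{itemize}
\item[(i)] If $H(u)<0$ for all $u>0$, the policy is safe.
\item[(ii)] If $H(u)>0$ for some $u>0$, the conclusion of Theorem~\ref{th:nec} holds.
\item[(iii)] For fixed $\kappa>1/2$, case (i) occurs for all $a$ close enough to $1$. For any $\kappa<1$, case (ii) occurs whenever $a^{1-\kappa}\ge10$. \eob
\end{itemize}
\end{theorem}

Thus every $\kappa\in(1/2,1)$ occurs for both a safe and an unsafe instance. The constant $1$ in Theorem~\ref{th:suff} cannot be lowered, and the constant $1/2$ in Theorem~\ref{th:nec} cannot be raised.

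\begin{pf}
For $0<q<\kappa$, let
\[
H_q(u):=\sum_{i\in\mathbb Z}a^{-\kappa i}\big(|1-a^iu|^q-1\big).
\]
This function is continuous, and $H_q/q$ decreases to $H$ as $q\downarrow0$.

(i) By compactness, we can fix $q$ with $H_q<0$ on $[1,a]$. Let $F\in\mathcal C_\theta$ and $x\ne0$. By Lemma~\ref{le:sign}, $R(x)=-\delta x$ with $0<\delta\le2\theta$. By \eqref{eq:e}, the state $k$ slots into the cycle is $(1-u_k)x$, where
\[
u_0=0,\qquad u_{k+1}=\delta+a_ku_k,\qquad|a_k-a|\le\theta .
\]
For small $\theta$, the sequence $u_k$ increases to infinity. Let $j$ be the first index with $u_j\ge1$. Then $u_j\le a+3\theta$, and $j\to\infty$ as $\theta\to0$. For $j>n$,
\begin{equation}\label{eq:sc}
\frac{\Ex|1-u_K|^q-1}{p_j}=\sum_{i>n-j}a^{-\kappa i}\big(|1-u_{j+i}|^q-1\big).
\end{equation}
We claim that \eqref{eq:sc} is negative for all $F$ and $x$ once $\theta$ is small. Otherwise, it is nonnegative along a sequence with $\theta\to0$ and $u_j\to u\in[1,a]$. Along this sequence, $u_{j+i}\to a^iu$ for each $i$. The $i$th term is bounded in modulus by $Ca^{-\kappa i}(a-\theta)^i$ for $i<0$, and by $Ca^{-\kappa i}(a+3\theta)^{qi}$ for $i\ge0$. As $q<\kappa<1$, dominated convergence gives $H_q(u)\ge0$, a contradiction.

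Hence $|X_m|^q$ is a supermartingale. Its drift is negative away from $0$, and is continuous by dominated convergence. Therefore $X_m\to0$ almost surely. Since $u_k$ increases, the state during a cycle lies between $X_m$ and $X_{m+1}$. Almost sure stability follows from the maximal inequality.

(ii) Since $H(u)>0$, no $a^iu$ equals $1$. Let $\delta_j:=u/S_j$. Then $S_{j+i}\delta_j\to a^iu$ as $j\to\infty$. Moreover, $S_{j+i}\delta_j\le a^iu$ for $i<0$, and $a^iu\le S_{j+i}\delta_j\le Ca^iu$ for $i\ge0$. So, for large $j$, no $\Phi_k(\delta_j)=1-S_k\delta_j$ vanishes, and dominated convergence gives
\[
p_j^{-1}\,\Ex\ln|\Phi_K(\delta_j)|\to H(u)>0 .
\]
Apply the law of large numbers and Proposition~\ref{pr:glue}.

(iii) We use the classical integral
\[
\int_0^\infty\ln|1-z|\,z^{-1-\kappa}\,dz=\frac\pi\kappa\cot\pi\kappa ,
\]
which is negative for $\kappa\in(1/2,1)$. By monotone convergence, the function $f(t):=e^{-\kappa t}(|1-e^t|^q-1)$ has a negative integral over $\Rl$ for some small $q$. It is continuous and decays exponentially in both directions. Now
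\[
u^{-\kappa}H_q(u)\ln a=\ln a\sum_{i\in\mathbb Z}f(\ln u+i\ln a)
\]
is a Riemann sum, which converges to $\int f$ uniformly in $u$ as $a\downarrow1$. Hence $H\le H_q/q<0$ for $a$ close to $1$.

If $a^{1-\kappa}\ge10$, the terms of $H(3)$ with $i>0$ are positive. Using $\ln(1-z)\ge-2z$ on $[0,1/2]$, we find
\[
H(3)\ge\ln2-6\sum_{i\ge1}a^{-(1-\kappa)i}\ge\ln2-\tfrac23>0 .
\]
\end{pf}

\section{Conditions ensuring the hypotheses}\label{sec:cond}

\subsection{A two-rate certificate}

The index can be bounded through inequalities of the form \eqref{eq:two}, imposed only on the linearization. Let $V$ be a seminorm on $\Rl^{2d}$ with kernel $\Rl(v,v)$, such that for all $x,\hat x$
\begin{equation}\label{eq:semi}
\begin{aligned}
V((A+B)x,x)&\le a_SV(x,\hat x),\\
V(Ax+B\hat x,\hat x)&\le a_UV(x,\hat x).
\end{aligned}
\end{equation}

\begin{proposition}\label{pr:cert}
Suppose that \eqref{eq:semi} holds and that, for some $q>0$,
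\begin{equation}\label{eq:mean}
\eta(a_Sa_U^n)^q+(1-\eta)a_U^q<1 .
\end{equation}
Then $\kappa>q$. In particular, \eqref{eq:mean} with $q=1$ and $\det\bar S>0$ imply safety. For every $q<1$ and every $n$, there is a scalar instance that satisfies \eqref{eq:semi}--\eqref{eq:mean} and is not safe. \eob
\end{proposition}

\begin{pf}
On $\{\hat x=0\}$, $V$ is a norm, so $\rho\le a_U$. Since $|Lx|\le CV(x,\hat x)$ and $V(x,x)\le C|Lx|$, we obtain from \eqref{eq:ident}
\[
\|\Pi_m\|\le C\prod_{j=1}^ma_Sa_U^{K_j-1}.
\]
By \eqref{eq:mean}, $(1-\eta)a_U^q<1$ and
\[
\Ex(a_Sa_U^{K-1})^q=\frac{\eta(a_Sa_U^n)^q}{1-(1-\eta)a_U^q}<1 .
\]
This gives \eqref{eq:Mq}. As \eqref{eq:mean} persists for slightly larger $q$, we have $\kappa>q$. In the scalar case, $V=|x-\hat x|$ satisfies \eqref{eq:semi} with $a_S=0$ and $a_U=a$. Choose $\kappa\in(q,1)$ and $a^{1-\kappa}\ge10$, and apply Theorem~\ref{th:scalar}.
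\end{pf}

\begin{remark}
Criterion \eqref{eq:log} is equivalent to \eqref{eq:mean} holding for some small $q>0$. Under \eqref{eq:two}, it therefore gives $\sum_t\Ex V(\chi(t))^q<\infty$, and hence the stochastic stability stated in \cite{varma}. It does not in general give the rate for $\Ex V$ stated in \cite[Prop.~1]{varma}. For $n=0$ and equality in \eqref{eq:two}, $\Ex V$ is multiplied in each slot by $\eta a_S+(1-\eta)a_U$, which exceeds the rate $a_S^\eta a_U^{1-\eta}$ given there. We do not use that proposition. \eob
\end{remark}

\subsection{The sign condition}

\begin{proposition}
Let $\kappa>1$. Then $\det\bar S>0$ if $n=0$, or if all eigenvalues of $A$ of modulus larger than $1$ are real and positive. \eob
\end{proposition}

\begin{pf}
For $n=0$, $\bar S=(I-(1-\eta)A)^{-1}$ and $(1-\eta)A$ is Schur. In general, $\bar S=f(A)$, where
\[
f(z)=\sum_{j\ge0}\Pr(K>j)z^j=\frac{1-\Ex z^K}{1-z}.
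\]
This function is positive on $[0,\max\{1,\rho\}]$. Because $K$ takes consecutive values, it has no zero in the closed unit disc, and so it is also positive on $[-1,0]$. Real eigenvalues of $A$ and conjugate pairs thus contribute positive factors to $\det f(A)$.
\end{pf}

\subsection{Nondegeneracy}

\begin{proposition}\label{pr:gen}
Fix an invertible nominal matrix $A+B$. Then items (ii) and (iii) of Assumption~\ref{as:gen} hold for Lebesgue-almost every $A$. \eob
\end{proposition}

\begin{pf}
Item (ii) fails only on the zero set of a nonzero polynomial. For (iii), we use the Remez-type inequality of \cite{bg}: if $p\not\equiv0$ is a real polynomial of degree at most $D$ on a ball in $\Rl^N$, then $\{|p|\le\varepsilon\sup|p|\}$ fills a fraction at most $4N\varepsilon^{1/D}$ of the ball. For fixed $L$, $\det\Phi_k$ is a polynomial in $A$ of degree at most $dk$. At $A=0$, it equals $\det(I+L)\neq0$. On any ball centred at $0$, the set $\{|\det\Phi_k|\le e^{-k^2}\}$ therefore has measure $O(e^{-k/d})$. The Borel--Cantelli lemma gives the bound for all large $k$, and the remaining determinants are nonzero almost everywhere.
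\end{pf}

The range $0<\kappa<1/2$ occurs in every dimension. Indeed, take $n=0$ and $(1-\eta)\rho^{1/2}>1$. If $N_1=(A+B)|_W$ has small enough norm, then $\Ex\ln\|N_K\|<0$, which gives $\kappa>0$.

\section{Examples}\label{sec:ex}

In both examples, $\delta(x):=\varepsilon x^2/(1+x^2)$ with $0<\varepsilon\le1/2$, the plant is $x^+=2x+u$, and constants may depend on $\varepsilon$.

\subsection{A loop with no two-rate Lyapunov function}

Let $u=-(1+\delta(\hat x))\hat x$. The nominal loop $x^+=(1-\delta(x))x$ is globally asymptotically stable. For any $n$ and any $\eta>1/2$, Theorem~\ref{th:suff} gives stochastic stability when $\varepsilon$ is small.

Nevertheless, no positive definite proper $V$ satisfies \eqref{eq:two}. To see this, fix a small $r$. From $|x|\in[r/2,r]$, a single cycle of length at most $C\ln(1/r)$ leads to $|x|\ge1$. Uninterrupted deliveries then bring $|x|$ back to $[r/2,r]$, and this takes at least $c/r^2$ slots. Under \eqref{eq:two}, such a round would multiply $V$ by at most
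\[
a_S^{c/r^2}\max\{1,a_U\}^{C\ln(1/r)},
\]
which is less than $1/2$ for small $r$. Repeating the round would force $x\to0$, a contradiction.

For this linearization, the mean-square condition $\kappa>2$ reads $\eta>0.75$. Our results show that every policy with $\eta>0.5$ is safe, and that no policy with $\eta<1-2^{-1/2}\approx0.293$ is safe.

\subsection{A loop with eigenvalue $-1$}

The location of the critical eigenvalue matters. Let $u=-(3-\delta(\hat x))\hat x$. The nominal loop $x^+=-(1-\delta(x))x$ is again globally asymptotically stable. A cycle of length $k$ multiplies the state by $1-(2^k-1)(2-\delta(x))$. The modulus of this factor is $1-\delta(x)$ for $k=1$, and at least $7/2$ for $k\ge2$. Cycles with $k\ge2$ have positive frequency, and $\delta(x)\to0$ as $x\to0$. Hence a nonzero solution converges to $0$ with probability zero, for every $n$ and every $\eta<1$.

\section{Conclusions}\label{sec:concl}

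We have studied threshold policies for zero-order-hold loops whose only critical nominal eigenvalue is a simple eigenvalue at $1$. Under a sign condition, a moment index above $1$ preserves asymptotic stability, without any nominal convergence rate. For nondegenerate linearizations with an unstable open loop, a positive index below $1/2$ does not, which yields the power floor \eqref{eq:power}. Both constants are optimal. We have not obtained a criterion for $\kappa\in[1/2,1]$ when $d\ge2$. Our counterexamples are $C^1$, and it remains open whether they can be made smooth or analytic.

\appendices

\section{Proof of Lemma~\ref{le:words}}\label{ap:words}

For $d=1$, the empty word suffices. Let $d\ge2$. The span of the matrices $S_k$, $k>n$, contains $A^k=S_{k+1}-S_k$ for $k>n$. Since $A$ is invertible, it contains all polynomials in $A$.

Let $E\not\subset\Rl v$ be invariant under all $\Phi_k$, $k>n$. Then $E':=\sum_{j\ge0}A^jLE$ is a nonzero $A$-invariant subspace of $E$, and $LE'\subset LE\subset E'$. The projector $v\ell^\top$ is a polynomial in $L$, so either $E'\subset W$ or $v\in E'$. Observability excludes the first case. In the second case, controllability gives $E'=E=\Rl^d$. This proves the first assertion. Applied to $(A^\top,L^\top)$, it also shows that the only subspaces invariant under all $M_k$ are $\{0\}$, $W$ and $\Rl^d$.

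For $Z\neq0$, the vectors $(M_\omega-I)Z$ span a subspace of $W$. This subspace is invariant, because
\[
M_k(M_\omega-I)=(M_kM_\omega-I)-(M_k-I).
\]
If it were zero, then $LZ=LAZ=0$, so $v$ would be an eigenvector of $A$, contrary to controllability. Hence it equals $W$.

For a fixed finite set of words, spanning $W$ is an open condition on $Z$. By compactness of the unit sphere, one finite set $\Omega$ works for all unit $Z$, and every unit vector of $W$ is a combination of the vectors $(M_\omega-I)Z$, $\omega\in\Omega$, with uniformly bounded coefficients. Adding the empty word to $\Omega$ gives \eqref{eq:w1}.

Finally, $\xi^\top$ does not vanish on $W$. Otherwise $\ell$ would be a left eigenvector of $A$, contrary to observability. Taking $T=\xi^\top$, with values in $\mathbb C\cong\Rl^2$, gives \eqref{eq:w2}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:unif}}\label{ap:unif}

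Estimate \eqref{eq:unif} is trivial for $d=1$, so we first assume $d\ge2$. We use the following theorem of Furstenberg and Kifer \cite{fkif}. Consider products $Q_m$ of i.i.d.\ invertible matrices $\Phi$ with $\Ex\ln^+\|\Phi^{\pm1}\|<\infty$ and top Lyapunov exponent $\gamma$. There is a deterministic proper subspace $E$, almost surely invariant under $\Phi$, such that $m^{-1}\ln|Q_mx|$ converges almost surely to $\gamma$ for each $x\notin E$, and to a smaller limit for each $x\in E\setminus\{0\}$.

\emph{Step 1: the case $\delta=0$.} Write $Q_m=Q_m(0)$. By \eqref{eq:ident},
\[
LQ_m=\Pi_mL,\qquad Q_m=I+\sum_{j=1}^mS_{K_j}\Pi_{j-1}L .
\]
For $q<\min\{1,\kappa\}$, this gives $\sup_m\Ex\|Q_m\|^q<\infty$. Since $Q_mv=v$, we have $\gamma(0)=0$. The matrix $Q_m$ is within $C\|LQ_m\|$ of the rank-one matrix $v\ell^\top Q_m$. Thus $\|\wedge^2Q_m\|\le C\|Q_m\|\|\Pi_m\|$, and Jensen's inequality gives
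\begin{equation}\label{eq:wedge}
\Ex\ln\|\wedge^2Q_m\|\le C-cm .
\end{equation}
By Lemma~\ref{le:words}, the subspace $E$ is $\{0\}$ or $\Rl v$. As $Q_mv=v$, it is $\{0\}$. By \eqref{eq:inv} and uniform integrability, $m^{-1}\Ex\ln|Q_mx|\to0$ for each unit vector $x$.

This convergence is uniform in $x$. The upper bound follows from $\Ex\ln\|Q_m\|\le C$. For the lower bound, suppose that $\Ex\ln|Q_mx^{(m)}|\le-\epsilon m$ for unit vectors $x^{(m)}$ along a subsequence. Average the laws of the directions of $Q_jx^{(m)}$ over $0\le j<m$, and take a weak limit $\nu$. This measure is stationary, and $\int\Ex\ln|\Phi_Kx|\,\nu(dx)\le-\epsilon$. By stationarity, the integral equals $\int m^{-1}\Ex\ln|Q_mx|\,\nu(dx)$ for every $m$. The latter tends to $0$ by dominated convergence, a contradiction.

\emph{Step 2: contraction for small $\delta$.} By Step 1 and \eqref{eq:wedge}, there is an integer $l$ such that
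\[
\Ex\ln\|\wedge^2Q_l(\delta)\|-2\inf_{|x|=1}\Ex\ln|Q_l(\delta)x|
\]
is at most $-2$ at $\delta=0$. By \eqref{eq:inv} and dominated convergence, it is at most $-1$ for all good $\delta\le\delta_0$, for some $\delta_0\in(0,1)$.

Fix such a $\delta$ and two nonparallel unit vectors $x,x'$. Let $D_i$ be the sine of the angle between $Q_{il}(\delta)x$ and $Q_{il}(\delta)x'$. A matrix $T$ multiplies the sine of the angle between unit vectors $u,u'$ by at most $\|\wedge^2T\|/(|Tu||Tu'|)$. Hence the increments of $\ln D_i$ have conditional mean at most $-1$. By \eqref{eq:inv}, they are bounded in modulus by
\[
\Gamma_i:=C\sum_{il<j\le(i+1)l}K_j^2 .
\]
The variable $\Gamma_i$ is independent of $D_i$ and has moments of all orders. By Burkholder's inequality, the martingale part of $\ln D_i$ has fourth moment at most $Ci^2$. Therefore
\begin{equation}\label{eq:D}
\Pr(D_i>e^{-i/2})\le C(i+1)^{-2}.
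\end{equation}

\emph{Step 3: summation.} If $T$ is invertible and the angle between unit vectors $u,u'$ has sine $D$, then
\[
\big|\ln|Tu|-\ln|Tu'|\big|\le\ln\big(1+2\|T\|\|T^{-1}\|D\big).
\]
Apply this to each complete or partial block of $l$ cycles, enlarging the constant in $\Gamma_i$ if needed. We obtain
\[
\sup_m\Big|\ln\frac{|Q_m(\delta)x'|}{|Q_m(\delta)x|}\Big|\le\sum_{i\ge0}\ln(1+e^{\Gamma_i}D_i).
\]
By \eqref{eq:D}, the expectation of the $i$th term is at most
\[
C(i+1)^{-2}+\Ex\ln(1+e^{\Gamma_0-i/2}).
\]
These bounds sum to at most $C(1+\Ex\Gamma_0^2)$. Letting $x'$ range over an orthonormal basis proves \eqref{eq:unif}.

It remains to derive the two consequences, for any $d$. The almost sure limit follows directly from \eqref{eq:unif}. Applying \eqref{eq:unif} to $j$ successive blocks of $m$ cycles gives
\[
\Ex\ln\|Q_{jm}(\delta)\|\ge\Ex\ln|Q_{jm}(\delta)x|\ge j\big(\Ex\ln\|Q_m(\delta)\|-C\big).
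\]
Dividing by $j$ and letting $j\to\infty$ yields \eqref{eq:super}. \hfill$\blacksquare$

\end{document}
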